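\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Lag}{\mathcal{L}_\tau}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Qh}{\hat{Q}}
\newcommand{\Vh}{\hat{V}}
\newcommand{\Ot}{\tilde{O}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\proj}{proj}

\title{Strong Regret in Constrained MDPs without Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a constrained Markov decision process (CMDP), strong regret charges a learner for every unsafe or suboptimal episode and gives no credit for the others. \citet{muller2024} proved that a regularized primal-dual algorithm has strong regret $\Ot(K^{0.93})$ over $K$ episodes. Their proof and its later refinements establish that the regularized Lagrangian has a saddle point, show that the iterates approach it, and then relate it to the original problem. We give a short, self-contained proof that needs no such point. We use the algorithm's own past iterates as comparators. The primal-dual gap is antisymmetric, so it cancels on averaging, and what remains says that the current policy is close to its predecessors. This proves the theorem for the same algorithm and parameters, together with its last-iterate guarantee. The proof uses no minimax theorem, strong duality, occupancy polytope or local norms, and it shows that Slater's condition can be dropped.
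\end{abstract}

\section{Introduction}

A learner in a constrained Markov decision process \citep[CMDP,][]{altman1999} maximizes its expected reward while keeping several other expected returns above given thresholds. Primal-dual algorithms do this by taking gradient steps in a policy and in a vector of Lagrange multipliers. The usual analysis controls only their average performance, which leaves room for the policies to alternate between unsafe and overly cautious ones. \citet{efroni2020} asked whether such algorithms can achieve sublinear \emph{strong regret}, in which errors of opposite signs do not cancel.

\citet[Theorem 5.1]{muller2024} showed that they can. Their algorithm has two closed-form updates, but its analysis is long, largely because it is built around a saddle point of a regularized Lagrangian. The Lagrangian is not concave in the policy, so obtaining this point requires passing to occupancy measures, proving that the entropy is concave in them, and applying a minimax theorem. The point is then shown to be nearly feasible through strong duality of the unregularized problem and a bound on its multipliers. The theorem mentions none of these objects, which raises a question:
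\begin{center}
\textit{\textbf{Can one show that the iterates stop oscillating\\ without first finding a point that they approach?}}
\end{center}
We show that one can. The basic inequality for a primal-dual step holds against every comparator. Against an optimal policy, it says that the recent iterates are good on average. Against the recent iterates themselves, it says that the current policy performs like that average.

\textbf{Contributions}\quad We reprove the theorem with its algorithm, bonuses and parameters unchanged.
\begin{itemize}
\item We replace the construction and the analysis of the saddle point by one symmetrization (Theorem~\ref{thm:last}). This removes all duality theory from the proof, and with it the need for a strictly feasible policy.
\item We handle the entropy term by a one-line induction that bounds the range of the log-probabilities (Lemma~\ref{lem:step}). Hoeffding's lemma then replaces the local-norm analysis of mirror descent and its exponential moment estimates.
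\item We obtain the regret bound (Theorem~\ref{thm:regret}) with a polynomial dependence on the problem size that is no worse than the original one. We do not improve the exponent of $K$.
\end{itemize}
The appendices contain the complete proof, including the analysis of exploration. The outside results it uses are the three textbook inequalities stated in Section~\ref{sec:problem}.

\subsection{Related Work}

The regularized scheme and its potential function are due to \citet{ding2023}. \citet{muller2024} extended their analysis to several constraints and an unknown CMDP. With time-varying parameters and other changes to the algorithm, \citet{kitamura2024} obtained strong regret $\Ot(K^{6/7})$, and \citet{zuo2026} obtained $\Ot(K^{5/6})$ with nearly constant violation. The closest later analysis is that of \citet{tran2026}, who separate optimization from estimation, as we do, and bound the violation of the regularized solution more sharply. All of these works assume Slater's condition and measure progress toward a regularized saddle point. \citet{lu2026} obtain faster last-iterate rates in discounted CMDPs by viewing a related method as inexact descent on the dual function. They also use Slater's condition and strong duality.

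Other algorithms achieve strong regret $\Ot(\sqrt K)$. These include linear programming \citep{efroni2020}, an adversarial MDP learner combined with two-valued multipliers \citep{stradi2025}, and a price search that needs no strict feasibility \citep{zhou2026}. These results do not cover the gradient dynamics studied here.

Several of our ingredients are borrowed. Lemma~\ref{lem:step} is the potential computation of \citet{ding2023} and \citet{muller2024}, with the comparator left free. Its induction rests on the fact that regularized logits are moving averages of $Q$-values, as used by \citet{cen2022}. The optimism argument is standard \citep{shani2020}. Bounding average violations through a damped multiplier, without Slater's condition, goes back to \citet{mahdavi2012}. Symmetrizing a double average is a classical device for monotone operators \citep{debrunner1964}, and \citet{freund1999} showed that learning dynamics can stand in for the minimax theorem. To our knowledge, comparing the iterates with each other to obtain last-iterate and strong regret bounds in CMDPs is new.

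\section{Problem Formulation}\label{sec:problem}

\textbf{Notation}\quad We write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$ and $[a]_+=a\vee0$. The norm $\|\cdot\|$ is Euclidean, and relations between functions hold pointwise. The symbol $\Ot$ hides absolute constants and polylogarithmic factors in the parameters.

\textbf{Constrained MDPs}\quad There are $S$ states, $A$ actions and $I\ge1$ constraints. An episode starts in a fixed state $s_1$ and lasts $H$ steps. At step $h$, a Markov policy $\pi\in\Pi$ draws $a_h\sim\pi_h(\cdot|s_h)$, and the next state is drawn from $p_h(\cdot|s_h,a_h)$. The learner observes freshly sampled rewards in $[0,1]$ with means $r_h(s_h,a_h)$ and $u_{i,h}(s_h,a_h)$, $i\in[I]$. It does not know $p$, $r$ or $u$. For a function $f=(f_h(s,a))$ and a function $v$ on states, let
\[
V_f^\pi:=\E_\pi\sum_{h=1}^H f_h(s_h,a_h),\qquad (p_hv)(s,a):=\sum_{s'}p_h(s'|s,a)\,v(s'),
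\]
and let $V_u^\pi:=(V_{u_i}^\pi)_{i\in[I]}$. Given $c\in[0,H]^I$, we assume only that some policy satisfies $V_u^\pi\ge c$, and we let $\pi^\star$ maximize $V_r^\pi$ among such policies. The strong regrets of the policies $\pi_1,\dots,\pi_K$ played in $K$ episodes are
\[
\Reg(K;r):=\sum_{k=1}^K\big[V_r^{\pi^\star}-V_r^{\pi_k}\big]_+,\qquad
\Reg(K;u):=\max_{i\in[I]}\sum_{k=1}^K\big[c_i-V_{u_i}^{\pi_k}\big]_+.
\]

\textbf{Standard Inequalities}\quad Let $X,X_1,\dots,X_m$ take values in a fixed interval of length $\ell$. We use the following facts \citep[see, e.g.,][Appendix A]{cesa2006}.
\begin{itemize}
\item \emph{Hoeffding's lemma:} $\log\E e^X\le\E X+\ell^2/8$.
\item \emph{Azuma--Hoeffding:} if $(X_j)$ is adapted to $(\mathcal F_j)$ and $Y=\sum_j(X_j-\E[X_j|\mathcal F_{j-1}])$, then for $t>0$ each of the events $Y\ge t$ and $Y\le-t$ has probability at most $\exp(-2t^2/(m\ell^2))$.
\item \emph{Pinsker:} $|\E_PX-\E_{P'}X|\le\ell\sqrt{\KL(P,P')/2}$ for any distributions $P,P'$.
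\end{itemize}

\section{Primal-Dual Scheme}\label{sec:scheme}

\textbf{Regularized Lagrangian}\quad The entropy of a policy and the divergence between two policies are
\[
\Ent(\pi):=\E_\pi\sum_{h=1}^H\log\frac1{\pi_h(a_h|s_h)}\in[0,H\log A],\qquad
\KL(\pi,\pi'):=\E_\pi\sum_{h=1}^H\log\frac{\pi_h(a_h|s_h)}{\pi'_h(a_h|s_h)}.
\]
Transition probabilities cancel in likelihood ratios, so $\KL(\pi,\pi')$ is the Kullback--Leibler divergence between the two laws of the state-action trajectory. For $\tau>0$ and $\lambda\in\Lambda:=[0,\lmax]^I$, let
\[
\Lag(\pi,\lambda):=V_r^\pi+\lambda^T(V_u^\pi-c)+\tau\Ent(\pi)+\tfrac\tau2\|\lambda\|^2 .
\]

\textbf{Updates}\quad The scheme starts from the uniform policy $\pi_1$ and from $\lambda_1=0$. In episode $k$, put $\psi_{k,h}(s,a):=-\log\pi_{k,h}(a|s)$. For each $f\in\{r,u_1,\dots,u_I,\psi_k\}$, the scheme receives estimates $\Qh^k_{f,h}(s,a)$ of the action values of $\pi_k$. Set
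\[
\Vh^k_{f,h}(s):=\sum_a\pi_{k,h}(a|s)\,\Qh^k_{f,h}(s,a),\qquad \Vh^k_{f,H+1}:=0,\qquad \Vh^k_f:=\Vh^k_{f,1}(s_1).
\]
For $z_k:=r+\lambda_k^Tu+\tau\psi_k$, define $\Qh^k_{z_k}$ and $\Vh^k_{z_k}$ as the same linear combination of these estimates. With step size $\eta$, the updates are
\begin{align}
\pi_{k+1,h}(a|s)&\propto\pi_{k,h}(a|s)\exp\big(\eta\,\Qh^k_{z_k,h}(s,a)\big),\label{eq:primal}\\
\lambda_{k+1}&=\proj_\Lambda(\lambda_k-\eta g_k),\qquad g_k:=\Vh^k_u-c+\tau\lambda_k.\label{eq:dual}
\end{align}

\section{Last-Iterate Convergence}\label{sec:last}

This section is deterministic, and its proofs are in Appendix~\ref{app:last}. We measure the quality of the estimates by their Bellman residuals
\[
\rho^k_{f,h}:=\Qh^k_{f,h}-f_h-p_h\Vh^k_{f,h+1}.
\]

\begin{definition}[Optimistic estimates]\label{def:opt}
The estimates are \emph{optimistic with widths} $b_k=(b_{k,h}(s,a))\ge0$ if, for all $k\in[K]$ and $f\in\{r,u_1,\dots,u_I\}$,
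\[
\Qh^k_f\in[0,H],\qquad \rho^k_f\in[0,2b_k],\qquad
\Qh^k_{\psi_k}-\psi_k\in[0,H\log A],\qquad \rho^k_{\psi_k}\in[0,2b_k\log A].
\]
\end{definition}

\textbf{Arbitrary Comparators}\quad Let $x_k:=(\pi_k,\lambda_k)$ and $M:=1+I\lmax+\log A$. For $x=(\pi,\lambda)$ and $x'=(\pi',\lambda')$ in $\Pi\times\Lambda$, define the potential and the gap
\[
\Phi_k(x):=\KL(\pi,\pi_k)+\tfrac12\|\lambda-\lambda_k\|^2,\qquad
\Gamma(x,x'):=\Lag(\pi,\lambda')-\Lag(\pi',\lambda).
\]

\begin{lemma}[One step]\label{lem:step}
Let $\eta,\tau\in(0,1]$ and $\lmax\ge1$, and let the estimates be optimistic with widths $b_k$. For all $k\in[K]$ and all $x\in\Pi\times\Lambda$,
\[
\Phi_{k+1}(x)+\eta\,\Gamma(x,x_k)\le(1-\eta\tau)\,\Phi_k(x)+3\eta^2H^3M^2+2\eta M\,V^{\pi_k}_{b_k}.
\]
\end{lemma}

\textbf{The Iterates as Comparators}\quad Earlier proofs take $x$ to be a saddle point of $\Lag$, so that every gap $\Gamma(x,x_k)$ is nonnegative and can be discarded. However, after unrolling the recursion, only one weighted sum $\sum_jw_j\Gamma(x,x_j)$ has to be discarded, and we are free to average over $x$. Since $\Gamma(x,x')=-\Gamma(x',x)$,
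\[
\sum_{j'}w_{j'}\sum_jw_j\,\Gamma(x_{j'},x_j)=0 .
\]
A randomly chosen past iterate therefore does the job of the saddle point. This step requires no convexity, so the non-concavity of $\Lag$ in $\pi$ plays no role.

\begin{theorem}[Last-iterate bound]\label{thm:last}
Let $\eta,\tau\in(0,1]$ and $\lmax\ge\tau^{-1/2}$, and let the estimates be optimistic with widths $b_k$. Put
\[
n_0:=\frac{\log(HM^2/\tau)}{\eta\tau},\qquad
\gamma:=\tau+\frac{3\eta H^3M^2}{\tau}+2\eta M\sum_{k=1}^KV^{\pi_k}_{b_k}.
\]
For every integer $n$ with $n_0\le n<K$ and every $i\in[I]$,
\[
\max\big\{V_r^{\pi^\star}-V_r^{\pi_{n+1}},\ c_i-V_{u_i}^{\pi_{n+1}}\big\}\le H(5+\log A)\sqrt\gamma .
\]
\end{theorem}

\begin{remark}
Exact action values are optimistic with widths $0$. For $\varepsilon\in(0,1)$, the choices $\tau=\varepsilon^2$, $\lmax=1/\varepsilon$ and $\eta=\varepsilon^4/(H^3M^2)$ then give $\gamma=4\varepsilon^2$ and $n_0=\Ot(H^3I^2\varepsilon^{-8})$. After rescaling $\varepsilon$, this recovers the guarantee of \citet[Theorem 4.1]{muller2024} for known CMDPs.
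\end{remark}

\section{Online Setup}\label{sec:online}

We now insert the estimates of \citet{muller2024}. The proofs are in Appendices~\ref{app:model} and~\ref{app:regret}.

\subsection{Optimistic Model}

Let $N_{k,h}(s,a)$ be the number of visits to $(s,a)$ at step $h$ before episode $k$. Let $\bar p_{k,h}$ and $\bar f_{k,h}$, for $f\in\{r,u_1,\dots,u_I\}$, be the empirical transition probabilities and mean rewards over these visits. They are zero where $N_{k,h}=0$. For $\delta\in(0,1)$, the bonuses are
\[
b^r_{k,h}:=\sqrt{\frac{\log(6SAH(I+1)K/\delta)}{2(N_{k,h}\vee1)}},\qquad
b^p_{k,h}:=H\sqrt{\frac{2S+2\log(3SAHK/\delta)}{N_{k,h}\vee1}},\qquad b_k:=b^r_k+b^p_k.
\]
The estimates are computed for $h=H,\dots,1$ by
\begin{align}
\Qh^k_{f,h}&:=\min\big\{H-h+1,\ \bar f_{k,h}+b_{k,h}+\bar p_{k,h}\Vh^k_{f,h+1}\big\}\qquad(f\in\{r,u_1,\dots,u_I\}),\label{eq:evalf}\\
\Qh^k_{\psi_k,h}&:=\psi_{k,h}+\min\big\{(H-h+1)\log A,\ b^p_{k,h}\log A+\bar p_{k,h}\Vh^k_{\psi_k,h+1}\big\}.\label{eq:evalpsi}
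\end{align}

\textbf{Algorithm}\quad In episode $k$, compute \eqref{eq:evalf}--\eqref{eq:evalpsi}, perform the updates \eqref{eq:primal}--\eqref{eq:dual}, and play $\pi_k$. This is Algorithm~1 of \citet{muller2024}.

\begin{lemma}[Optimism]\label{lem:model}
With probability at least $1-\delta$, the estimates \eqref{eq:evalf}--\eqref{eq:evalpsi} are optimistic with widths $b_k$, and $\sum_{k=1}^KV^{\pi_k}_{b_k}=\Ot(H^2S\sqrt{AK})$.
\end{lemma}

\subsection{Regret Analysis}

\citet{muller2024} assume that some policy satisfies every constraint with a margin $\Xi>0$, and they tune the algorithm with this Slater gap. Such a gap is at most $H$, and this is the only property of $\Xi$ that we need.

\begin{theorem}[Regret bound]\label{thm:regret}
Consider any feasible CMDP and any $\Xi\in(0,H]$. Run the algorithm with
\[
\tau=K^{-1/7},\qquad \eta=(H^2I)^{-1}\,\Xi\,K^{-5/7},\qquad \lmax=H\,\Xi^{-1}K^{1/14}.
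\]
With probability at least $1-\delta$,
\[
\max\{\Reg(K;r),\Reg(K;u)\}=\Ot\big(H^{3/2}S^{1/2}A^{1/4}K^{13/14}+H^3I\,\Xi^{-1}K^{6/7}\big).
\]
In particular, both strong regrets are at most $\mathrm{poly}(S,A,H,I,\Xi^{-1},\log(1/\delta),\log K)\,K^{0.93}$.
\end{theorem}

Taking $\Xi$ to be the Slater gap gives Theorem~5.1 of \citet{muller2024}. The explicit factor in their appendix is at least $H^{9/2}I^{3/2}\Xi^{-2}+H^2S^{1/2}A^{1/4}$. Since $\Xi\le H$, our bound also implies that form of their result, up to logarithmic factors.

\section{Conclusion}

The strong regret bound of the regularized primal-dual algorithm follows from one inequality, evaluated at an optimal policy and at the algorithm's own iterates. The argument uses the estimates only through Definition~\ref{def:opt}, so it applies to any evaluation procedure with those properties. We leave open the best rate that these updates can achieve without strict feasibility.

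\appendix

\section{Last-Iterate Convergence}\label{app:last}

We use two identities, valid for every policy $\pi$ and every $f\in\{r,u_1,\dots,u_I,\psi_k,z_k\}$:
\begin{align}
V^\pi_{\psi_k}&=\Ent(\pi)+\KL(\pi,\pi_k),\label{eq:cross}\\
\E_\pi\sum_{h=1}^H\big(\Qh^k_{f,h}(s_h,a_h)-\Vh^k_{f,h}(s_h)\big)&=V^\pi_f-\Vh^k_f+V^\pi_{\rho^k_f}.\label{eq:tele}
\end{align}
The first is immediate from the definitions. For the second, substitute $\Qh^k_{f,h}=f_h+\rho^k_{f,h}+p_h\Vh^k_{f,h+1}$ and telescope.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{Policy step.} Fix $(h,s)$, drop it from the notation, and write $\osc$ for the maximum minus the minimum over actions. By Definition~\ref{def:opt}, $\Qh^k_{z_k}=\tau\psi_k+q_k$ with $q_k\in[0,HM]$. With $Z_k$ the normalizing constant in \eqref{eq:primal},
\[
\psi_{k+1}=\psi_k-\eta\Qh^k_{z_k}+\log Z_k=(1-\eta\tau)\psi_k-\eta q_k+\log Z_k .
\]
Hence $\osc(\tau\psi_{k+1})\le(1-\eta\tau)\osc(\tau\psi_k)+\eta\tau HM$. Since $\osc(\psi_1)=0$, induction gives $\osc(\tau\psi_k)\le HM$, and so $\osc(\Qh^k_{z_k})\le2HM$. Hoeffding's lemma now gives $\log Z_k\le\eta\Vh^k_{z_k,h}(s)+\frac12\eta^2H^2M^2$, that is,
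\[
\psi_{k,h}(s,a)-\psi_{k+1,h}(s,a)\ge\eta\big(\Qh^k_{z_k,h}(s,a)-\Vh^k_{z_k,h}(s)\big)-\tfrac12\eta^2H^2M^2 .
\]
Sum this along a trajectory of $\pi$ and take expectations. By \eqref{eq:cross}, \eqref{eq:tele} and $\rho^k_{z_k}\ge0$,
\begin{equation}\label{eq:pstep}
\KL(\pi,\pi_k)-\KL(\pi,\pi_{k+1})\ge\eta\big(V^\pi_{z_k}-\Vh^k_{z_k}\big)-\tfrac12\eta^2H^3M^2 .
\end{equation}

\emph{Multiplier step.} We have $\|g_k\|\le I(H+\lmax)\le2HM$. Projecting onto $\Lambda$ does not increase the distance to $\lambda\in\Lambda$, so expanding $\|\lambda-\lambda_k+\eta g_k\|^2$ gives
\begin{equation}\label{eq:dstep}
\tfrac12\|\lambda-\lambda_k\|^2-\tfrac12\|\lambda-\lambda_{k+1}\|^2\ge\eta(\lambda_k-\lambda)^Tg_k-2\eta^2H^2M^2 .
\end{equation}

\emph{Sum.} By \eqref{eq:cross} and $2(\lambda_k-\lambda)^T\lambda_k=\|\lambda_k\|^2-\|\lambda\|^2+\|\lambda-\lambda_k\|^2$,
\[
V^\pi_{z_k}-\Vh^k_{z_k}+(\lambda_k-\lambda)^Tg_k
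=\tau\Phi_k(x)+\Lag(\pi,\lambda_k)-\Big[\Vh^k_r+\lambda^T(\Vh^k_u-c)+\tau\Vh^k_{\psi_k}+\tfrac\tau2\|\lambda\|^2\Big].
\]
For the policy $\pi_k$ the left side of \eqref{eq:tele} vanishes, so $\Vh^k_f=V^{\pi_k}_f+V^{\pi_k}_{\rho^k_f}$. Also $V^{\pi_k}_{\psi_k}=\Ent(\pi_k)$. By the upper bounds on the residuals, the bracket is therefore at most $\Lag(\pi_k,\lambda)+2MV^{\pi_k}_{b_k}$. Adding \eqref{eq:pstep} and \eqref{eq:dstep} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Both errors are at most $H$, so we may assume $\gamma\le1$. Then $\tau\le\gamma\le\sqrt\gamma$.

\emph{Unrolling.} For every $x$ we have $\Phi_1(x)\le H\log A+\frac12I\lmax^2\le HM^2$. Since $n\ge n_0$ and $M\ge2$, we have $(1-\eta\tau)^n\le\tau/(HM^2)\le\frac12$. For $j\in[n]$, let
\[
w_j:=\eta(1-\eta\tau)^{n-j},\qquad W:=\sum_{j=1}^nw_j=\frac{1-(1-\eta\tau)^n}{\tau}\ge\frac12 .
\]
Keeping the iterates fixed, draw an index $J\in[n]$ with probabilities $w_j/W$. Below, $\E$ averages only over such indices. Multiply Lemma~\ref{lem:step} at $k=j$ by $(1-\eta\tau)^{n-j}$ and sum over $j\in[n]$. The intermediate potentials cancel, and $(1-\eta\tau)^n\Phi_1(x)\le\tau$. Hence
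\begin{equation}\label{eq:key}
\KL(\pi,\pi_{n+1})+W\,\E\,\Gamma(x,x_J)\le\gamma\qquad\text{for all }x=(\pi,\lambda)\in\Pi\times\Lambda .
\end{equation}

\emph{The last policy is close to the average.} Take $x=x_{J'}$ in \eqref{eq:key}, where $J'$ is an independent copy of $J$, and average over $J'$. By antisymmetry, $\E\,\Gamma(x_{J'},x_J)=0$. Thus $\E\,\KL(\pi_J,\pi_{n+1})\le\gamma$. For $f\in\{r,u_1,\dots,u_I\}$, the sum of $f$ along a trajectory lies in $[0,H]$, so Pinsker's and Jensen's inequalities give
\begin{equation}\label{eq:close}
\E V_f^{\pi_J}-V_f^{\pi_{n+1}}\le H\sqrt{\gamma}.
\end{equation}

\emph{The average is good.} Take $x=(\pi^\star,\lambda)$ in \eqref{eq:key}. Since $\KL\ge0$ and $W\ge\frac12$, we get $\E\,\Gamma(x,x_J)\le2\gamma$. Feasibility of $\pi^\star$ gives $\Lag(\pi^\star,\lambda_J)\ge V_r^{\pi^\star}$, and $\Ent(\pi_J)\le H\log A$. Hence, for all $\lambda\in\Lambda$,
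\[
V_r^{\pi^\star}-\E V_r^{\pi_J}+\lambda^T\big(c-\E V_u^{\pi_J}\big)\le2\gamma+\tau H\log A+\tfrac\tau2\|\lambda\|^2 .
\]
First choose $\lambda=0$. Then choose $\lambda$ to be $\tau^{-1/2}$ times the $i$-th unit vector, which lies in $\Lambda$, and use $V_r^{\pi^\star}-\E V_r^{\pi_J}\ge-H$. These choices give
\[
V_r^{\pi^\star}-\E V_r^{\pi_J}\le(2+H\log A)\,\gamma,\qquad
c_i-\E V_{u_i}^{\pi_J}\le\big(H+\tfrac52+H\log A\big)\sqrt\tau .
\]
Both right sides are at most $H(4+\log A)\sqrt\gamma$. Adding \eqref{eq:close} completes the proof.
\end{proof}

\section{Properties of the Optimistic Model}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
\emph{Concentration.} We first show that, with probability at least $1-2\delta/3$, for all $k,h,s,a$ and $f\in\{r,u_1,\dots,u_I\}$,
\begin{equation}\label{eq:conc}
|\bar f_{k,h}(s,a)-f_h(s,a)|\le b^r_{k,h}(s,a),\qquad
H\,\|\bar p_{k,h}(\cdot|s,a)-p_h(\cdot|s,a)\|_1\le b^p_{k,h}(s,a).
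\end{equation}
At an unvisited triple $(h,s,a)$ this holds because $b^r\ge1$ and $b^p\ge H$. For the others, regard the outcomes of successive visits to each triple as an i.i.d.\ sequence drawn in advance, and consider its first $m\in[K]$ terms. By Azuma--Hoeffding, the first bound fails for a given $f$ with probability at most $\delta/(3SAH(I+1)K)$. As in \citet{weissman2003}, write $\|\bar p-p\|_1=2\max_B(\bar p(B)-p(B))$, where $B$ ranges over sets of states. The second bound then fails with probability at most $2^Se^{-S}\delta/(3SAHK)$. A union bound over $h,s,a,m$ and $f$ proves \eqref{eq:conc}.

\emph{Optimism.} Assume \eqref{eq:conc}. By backward induction, the minima in \eqref{eq:evalf} and \eqref{eq:evalpsi} are nonnegative, so the estimates have the ranges required by Definition~\ref{def:opt}. A distribution over actions has entropy at most $\log A$, so also
\[
\Vh^k_{f,h+1}\in[0,H-h],\qquad \Vh^k_{\psi_k,h+1}\in[0,(H-h+1)\log A].
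\]
Thus the first argument of the minimum in \eqref{eq:evalf} is at least $f_h+p_h\Vh^k_{f,h+1}$. By \eqref{eq:conc}, the second exceeds this quantity by an amount in $[0,2b_{k,h}]$. Hence $\rho^k_f\in[0,2b_k]$. Likewise, the first argument in \eqref{eq:evalpsi} is at least $p_h\Vh^k_{\psi_k,h+1}$, and the second exceeds this quantity by an amount in $[0,2b^p_{k,h}\log A]$. Hence $\rho^k_{\psi_k}\in[0,2b_k\log A]$.

\emph{Sum of the widths.} We have $b_{k,h}=\kappa/\sqrt{N_{k,h}\vee1}$ for a constant $\kappa=\Ot(H\sqrt S)$. Let $X_k\in[0,\kappa H]$ be the sum of $b_k$ along the trajectory of episode $k$. The earlier episodes determine $\pi_k$ and $b_k$, so the conditional mean of $X_k$ given these episodes is $V^{\pi_k}_{b_k}$. A triple visited $m$ times in total contributes $\kappa\sum_{l=0}^{m-1}(l\vee1)^{-1/2}\le3\kappa\sqrt m$ to $\sum_kX_k$. There are $HSA$ triples and $HK$ visits, so Cauchy--Schwarz gives $\sum_kX_k\le3\kappa H\sqrt{SAK}$. By Azuma--Hoeffding, with probability at least $1-\delta/3$,
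\[
\sum_{k=1}^KV^{\pi_k}_{b_k}\le3\kappa H\sqrt{SAK}+\kappa H\sqrt{K\log(3/\delta)/2}=\Ot\big(H^2S\sqrt{AK}\big).
\]
This bound and \eqref{eq:conc} hold together with probability at least $1-\delta$.
\end{proof}

\section{Regret Analysis}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Since $\Xi\le H$, we have $\eta,\tau\le1$ and $\lmax\ge K^{1/14}=\tau^{-1/2}$. Theorem~\ref{thm:last} therefore applies on the event of Lemma~\ref{lem:model}. The parameters give $M=\Ot(HI\,\Xi^{-1}K^{1/14})$ and $\eta M=\Ot(H^{-1}K^{-9/14})$, so
\[
n_0=\Ot\big(H^2I\,\Xi^{-1}K^{6/7}\big),\qquad
\gamma=\Ot\big(HS\sqrt A\,K^{-1/7}+H^3I\,\Xi^{-1}K^{-3/7}\big).
\]
Each of the first $\lceil n_0\rceil$ episodes contributes at most $H$ to either strong regret, and each later episode contributes at most $H(5+\log A)\sqrt\gamma$. Both regrets are thus at most
\[
\Ot\Big(H^3I\,\Xi^{-1}K^{6/7}+H^{3/2}S^{1/2}A^{1/4}K^{13/14}+H^2(HI/\Xi)^{1/2}K^{11/14}\Big).
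\]
The third term is at most the first, because $HI/\Xi\ge1$. Finally, $6/7<13/14<0.93$.
\end{proof}

\end{document}
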